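# Least squares beyond the stability region of a multivariate spatial regression model: superpolynomial rates with nearest-neighbor weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Frévent and Dabo fit a multivariate spatial autoregression with signature covariates by penalized least squares, a method that is generally inconsistent when each site has a fixed number of neighbors. However, their parameter space contains matrices of spatial effects with eigenvalues larger than one. We consider Gaussian errors, curves of bounded length, and row-normalized $k$-nearest-neighbor weights, $k\ge4$, on $n$ uniform sites in a square. For almost every matrix of spatial effects, we prove that their estimator converges faster than any power of $n$ along each left eigenvector whose eigenvalue is real and larger than one. For a real eigenvalue of modulus less than one, no estimator improves locally uniformly on $n^{-1/2}$. The proof finds, inside the random neighbor graph, linear circuits that perform fast polynomial multiplication.

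**Keywords:** Least squares, Nearest neighbors, Pseudospectrum, Signature, Spatial regression

## 1 Introduction

In a spatial autoregression, the response at a site depends on the responses at neighboring sites. We are interested in the multivariate version (Yang and Lee, 2017; Zhu et al., 2020),
$$Y=WYR^*+F+\varepsilon,$$
where $W$ contains the spatial weights, $F$ is the contribution of the covariates and $R^*$ is the $Q\times Q$ matrix of spatial effects. Building on Fermanian (2022) and Frévent (2023), Frévent and Dabo (2024) took $F$ linear in the signatures of functional covariates. Their estimator, the MPenSSAR, minimizes a penalized sum of squares. They state a bound for the choice of the truncation order and report accurate estimates of $R^*$ in simulations, but give no rate for these estimates.

Since $WY$ is correlated with $\varepsilon$, least squares is generally inconsistent (Whittle, 1954), and the usual estimators are designed to recover the rate $n^{-1/2}$. Known exceptions include weights with a growing number of neighbors (Lee, 2002) and certain sparse networks (Ma et al., 2020). Parameters at or near one have been studied by Baran and Pap (2011), Lee and Yu (2013) and Rossi and Lieberman (2023). For explosive time series, where dependence runs in one direction, least squares converges exponentially fast (Anderson, 1959).

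Frévent and Dabo only require the entries of $R^*$ to lie in $[-1,1]$. For $Q\ge2$ this allows eigenvalues larger than one, and two of their three simulation matrices have such an eigenvalue. They combine these matrices with nearest-neighbor weights, which have many reciprocal links and no preferred direction. To our knowledge, not even consistency is known in this situation. We show that, with uniform sites and Gaussian errors, the error in these directions is smaller than any power of $n$ for almost every $R^*$.

The main step is a lower bound on the resolvent of $W$. The idea that a random matrix inherits the behavior of the finite patterns it contains is well established (Davies, 2001; Chandler-Wilde et al., 2011). The closest result we know is that of Trefethen et al. (2001), where rare runs in a random bidiagonal matrix produce resolvents of polynomial size. To exceed every power, we build patterns that carry out the evaluation–interpolation multiplication of Toom (1963).

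Section 2 states the resolvent bound and Section 3 its statistical consequences. Section 4 returns to the simulation design of Frévent and Dabo, and Section 5 discusses the limits of the results. The proofs are in the appendices.

## 2 Nearest-neighbor weights

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces.

**Definition 1.** Let $n$ sites be drawn independently and uniformly in $[0,\sqrt n]^2$, and fix $k\ge4$. We set $W_{ij}=1/k$ if $j\ne i$ is one of the $k$ sites nearest to $i$, and $W_{ij}=0$ otherwise.

The rows of $W$ sum to one. In each of six sectors of angle $60^\circ$ at a site, only the $k$ closest points can have that site as a neighbor (the cone argument of Stone, 1977). So the column sums are at most 6, and $\|W\|_{\rm op}\le\sqrt6$. As $W$ is rational, $I-\lambda W$ is invertible for every transcendental $\lambda$.

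Let
$$a=\lceil (k+1)/3\rceil,\qquad b=k+1-2a,\qquad \Omega_k=\Big(-\infty,-\frac{k}{b+1}\Big)\cup(1,\infty).$$
Then $a\ge2$ and $1\le b\le a\le b+2$. In particular, $\Omega_4=\Omega_8=\mathbb R\setminus[-2,1]$.

**Theorem 1.** *Let $\lambda\in\Omega_k$ be transcendental. For every $\gamma>0$ and all large $n$,*
$$\mathbb P\big(\|(I-\lambda W)^{-1}\|_\infty\ge n^\gamma\big)\ge1-e^{-\sqrt n}.$$
*For almost every $\lambda\in\Omega_k$, this also holds with $\gamma=(\log n)^{1/18}$.*

The proof is in Appendix A. A regular pattern of $J$ sites has probability at least $e^{-CJ}$, so it occurs somewhere when $J$ is a small multiple of $\log n$. We therefore need patterns that amplify a disturbance by $e^{\Gamma J}$, with $\Gamma$ arbitrarily large and $C$ fixed. Tuning a feedback loop to $B$ binary digits gives a gain of $2^B$, but takes about $B$ sites. Fast multiplication allows many loops in series to share the same digits.

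*Remark 1.* The distance to the spectrum does not explain Theorem 1. For any random $n\times n$ matrix $W$,
$$\int_{\mathbb R}\mathbb P\big(\operatorname{dist}(x,\operatorname{Sp}W)<n^{-3}\big)\,dx\le2n^{-2}.$$
Summing over $n$ shows that, for almost every $\lambda$,
$$\mathbb P\big(\operatorname{dist}(1/\lambda,\operatorname{Sp}W)<n^{-3}\big)\to0.\tag{1}$$
For symmetric weights this gives $\|(I-\lambda W)^{-1}\|_{\rm op}=O_{\mathbb P}(n^3)$, so the conclusion of Theorem 1 fails for them.

## 3 The MPenSSAR beyond the stability region

### 3.1 The model

Each site carries a response in $\mathbb R^Q$ and a continuous curve $X_i$ of bounded variation in $\mathbb R^P$. Let $S^m(X_i)$ be the row of its $s_P(m)$ iterated integrals of orders $1$ to $m$, and let $\mathbf S^m$ be the matrix with these rows. The model is
$$Y=WYR^*+U,\qquad U=\mathbf 1_n\mu^*+\mathbf S^{m^*}\beta^*+\varepsilon,\tag{2}$$
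with parameters that do not depend on $n$. The only property of signatures we use is $\|S^m(X)\|\le\exp(\|X\|_{TV})$ (Fermanian, 2022, Proposition 3).

### 3.2 Estimation

For an order $m\ge1$, the MPenSSAR minimizes
$$\frac1n\|Y-WYR-\mathbf 1_n\mu-\mathbf S^m\beta\|^2$$
over $\mu$, $\|\beta\|\le\alpha$ and $R\in[-1,1]^{Q\times Q}$. We denote the estimate of $R^*$ by $\widehat R_m$ and the minimum by $\widehat L(m)$. The estimated order $\widehat m$ is the smallest minimizer of $\widehat L(m)+K_{\rm pen}n^{-\kappa}\sqrt{s_P(m)}$, where $K_{\rm pen}>0$ and $0<\kappa<1/2$.

*Remark 2.* Algorithm 1 of Frévent and Dabo minimizes instead, over the same matrices $R$, the norm of the residual from a ridge regression of $Y-WYR$ on $\mathbf S^m$ with a free intercept. Theorem 2 also holds for this version, with any fixed positive ridge parameter.

### 3.3 Theoretical guarantees

We assume $(\mathcal H)$:

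i. $W$ is as in Definition 1.

ii. $\|X_i\|_{TV}\le K_X$ for all $i$, and $\|\beta^*\|\le\alpha$.

iii. The rows of $\varepsilon$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite, and are independent of the sites and curves.

iv. $R^*\in(-1,1)^{Q\times Q}$, and its eigenvalues are simple and transcendental.

Condition iv holds for almost every matrix of the parameter space, and it ensures that (2) has a unique solution. For a real eigenvalue $\lambda$, we choose $u$ and $v$ with $u^\top R^*=\lambda u^\top$, $R^*v=\lambda v$ and $u^\top v=1$.

**Theorem 2.** *Assume $(\mathcal H)$, and let $\lambda\in\Omega_k$ be an eigenvalue of $R^*$. For every $\gamma>0$ and all large $n$,*
$$\mathbb P\Big(\sup_{m\ge1}\|u^\top(\widehat R_m-R^*)\|>n^{-\gamma}\Big)\le n^{-\gamma}.$$
*If $\lambda$ lies outside a null set depending only on $k$, this also holds with $\gamma=(\log n)^{1/20}$.*

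The order may thus be misspecified or chosen from the data. If all the eigenvalues belong to $\Omega_k$, the whole matrix $R^*$ is estimated faster than any power of $n$. In this case the order can also be recovered, without the bound on the responses assumed by Frévent and Dabo.

**Corollary 1.** *Assume $(\mathcal H)$, with i.i.d. curves independent of the sites. Suppose that all the eigenvalues of $R^*$ lie in $\Omega_k$, outside a null set depending only on $k$. Let*
$$\Gamma_m=\min_{\|\beta\|\le\alpha}\operatorname{Tr}\operatorname{Var}\big(S^{m^*}(X_1)\beta^*-S^m(X_1)\beta\big).$$
*Then $\sup_m|\widehat L(m)-\operatorname{Tr}\Sigma-\Gamma_m|=O_{\mathbb P}(n^{-1/2})$. If $\Gamma_m>0$ for all $m<m^*$, then $\mathbb P(\widehat m=m^*)\to1$.*

A standard two-point argument shows that the threshold $\lambda=1$ is sharp.

**Proposition 1.** *Assume $(\mathcal H)$, let $\lambda\in(-1,1)$ be an eigenvalue of $R^*$, and set $R_t=R^*+tvu^\top$. There are $c,c'>0$ such that, for large $n$ and every estimator $\widetilde R$,*
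$$\max_{t\in\{0,\,c/\sqrt n\}}\mathbb P_{R_t}\big(\|u^\top(\widetilde R-R_t)\|\ge c'/\sqrt n\big)\ge\frac14.$$

These three results are proved in Appendix B.

## 4 The matrices of the simulation study

Frévent and Dabo simulate with $Q=4$ and $k=8$. They find that the MPenSSAR predicts better than its competitors for their moderate and high spatial effects, $R_{\rm mod}$ and $R_h$. Direct computation gives
$$\det(I-R_{\rm mod})=-0.03,\qquad\det(2I-R_h)=-1.0421.$$
Thus $R_{\rm mod}$ has a real eigenvalue above 1, and $R_h$ has one above 2. Theorem 2 applies to almost every matrix near either of them. It does not apply to these two matrices themselves, whose eigenvalues are algebraic.

The case where all eigenvalues lie in $\Omega_k$ also occurs in their parameter space. The matrix $1.3I_4-0.9\,\mathbf 1_4\mathbf 1_4^\top$ has entries in $(-1,1)$ and eigenvalues $1.3,1.3,1.3,-2.3$. A small symmetric perturbation has four distinct eigenvalues in $\Omega_4=\Omega_8$, and so does every matrix close enough to that perturbation.

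## 5 Discussion

With nearest-neighbor weights, the attainable accuracy changes from $n^{-1/2}$ to faster than any power when a generic real eigenvalue of $R^*$ passes one. The MPenSSAR achieves this without a correction for endogeneity.

The result is asymptotic, and the sample sizes required by our proof are astronomically large. It does not quantify the accuracy seen at $n=200$. It is also a warning about the model: the estimates are accurate because some responses exceed every power of $n$.

We have not determined the exact rate, nor treated complex or algebraic eigenvalues. Our method needs an arithmetic condition. Indeed, consider $J$ sites whose neighbors all lie among themselves. For rational $\lambda$, Cramer's rule bounds the inverse of $I-\lambda W$ on these sites by $e^{CJ}$, whenever it exists.

## A Proof of Theorem 1

We first construct lattice matrices with very large inverses (A.1). We then reproduce them with nearest-neighbor weights (A.2 and A.3), and find the resulting patterns among the random sites (A.4).

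### A.1 Lattice matrices

**Definition 2.** Fix $\xi\in\mathbb R$. A *local matrix* is a matrix $A$ indexed by a rectangle $V\subset\mathbb Z^2$, with entries in $\{0,1,-1,2,\xi\}$, such that $A_{ij}=0$ unless $0<\|i-j\|_\infty\le2$.

**Proposition 2.** *Let $\xi$ be real and transcendental, and let $\theta$ be real with $|\theta|\ge1$. For every large integer $d$ there is an integer $L=L_d(\xi)$ with the following property. For every $\ell\ge1$, there are a local matrix $A$ with $|V|=7d^2L\ell$ and a vector $f\ne0$ such that*
$$\|(I-\theta A)f\|_\infty\le e^{-d|V|/100}\|f\|_\infty.$$
*For almost every $\xi$, we have $L_d(\xi)\le15d^{14}$ for all large $d$.*

*Proof.* Let $N=d^2$, $D=(2N-1)!$ and $h=2^{N^6}$. Throughout, $d$ is large in terms of $\xi$ and $\theta$.

***Step 1: Approximation by integer polynomials.***
The $(h+1)^{d+1}$ numbers $\sum_{i=0}^dc_i\xi^i$ with $c_i\in\{0,\dots,h\}$ lie in an interval of length $h(1+|\xi|)^d$. Subtracting the two closest gives an integer polynomial $g_0$, of degree at most $d$ and with coefficients bounded by $h$, such that
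$$0<|g_0(\xi)|\le(1+|\xi|)^dh^{-d}.$$
The first inequality uses transcendence. Set
$$H=1/|g_0(\xi)|\ge h,\qquad L=N^6+\lceil3\log_2H\rceil\le5\log_2H.$$

Start from $\theta^{-L}/D\in[-1,1]$. For $j=1,\dots,d$, subtract $c_jg_0(\xi)^j$, where $c_j$ is an integer with $|c_j|\le H$, so as to leave a remainder of modulus at most $H^{-j}$. The integer polynomial $g=\sum_{j=1}^dc_jg_0^j$ has degree at most $N$ and satisfies
$$|\theta^{-L}-Dg(\xi)|\le DH^{-d}\le H^{1-d}/2.$$
The absolute values of its coefficients sum to at most $dH((d+1)h)^d\le e^{O(N)}H^2$. Hence the integers $g(1),\dots,g(2N)$ and the coefficients in $z$ of $Dg(\xi+z)$ have modulus at most $e^{O(N\log N)}H^2<H^3$.

For a suitable $c\in\{0,1\}$, the polynomial
$$\phi(z)=\theta^{-L}-Dg(\xi+z)-cz=\sum_j\phi_jz^j$$
therefore satisfies
$$|\phi_0|\le H^{1-d}/2,\qquad|\phi_1|\ge1/2,\qquad|\phi_j|\le H^3\quad(j\ge2).\tag{3}$$

***Step 2: A short program.***
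Consider a row of $7N\ell$ real registers, divided into $\ell$ consecutive banks of $7N$. A *move* multiplies the vector of registers by a tridiagonal matrix with entries in $\{0,1,-1,2,\xi\}$. Bank $i$ holds a polynomial $f_i$ of degree less than $N$ in its first $N$ registers, and zeros elsewhere. Let $\operatorname{top}(f_i)$ be its coefficient of $z^{N-1}$, and put $f_0=0$.

We claim that exactly $L$ moves suffice to replace each $f_i$ by
$$\big(Dg(\xi+z)+cz\big)f_i(z)+\operatorname{top}(f_{i-1})\pmod{z^N},\tag{4}$$
leaving zeros in the other registers.

The product $g(\xi+z)f_i(z)$ has degree less than $2N$. Lagrange interpolation at the points $j-\xi$ gives
$$Dg(\xi+z)f_i(z)=\sum_{j=1}^{2N}g(j)\,f_i(j-\xi)\,(-1)^{j}\binom{2N-1}{j-1}\prod_{\substack{1\le j'\le2N\\ j'\ne j}}(z+\xi-j').\tag{5}$$
In each bank, reserve $2N$ adjacent pairs of registers, $N$ registers for the result and $N$ for scratch work. The program has three stages.

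1. Write $f_i(j-\xi)$ in the first register of pair $j$.
2. Write $g(j)f_i(j-\xi)$ in the second register. This uses the moves $(x,y)\mapsto(x,2y+ex)$, where $e\in\{0,\pm1\}$ runs through the binary digits of $|g(j)|$ multiplied by the sign of $g(j)$. All pairs work simultaneously, so $\lceil3\log_2H\rceil$ moves suffice.
3. Form (4) using (5), transfer it to the first $N$ registers and erase the others.

Stages 1 and 3 consist of $O(N^2)$ erasures and additions of a multiple of one register to another. Each multiplier is an integer polynomial in $\xi$, of degree at most $2N$, whose coefficients have $O(N\log N)$ binary digits. By Horner's rule in $\xi$ and in base 2, such an addition takes $O(N^2\log N)$ operations on one or two registers.

Each of these operations takes $O(N)$ moves, since swapping adjacent registers is a move. The banks work simultaneously, with two rounds for the operations between adjacent banks. Stages 1 and 3 thus take $O(N^5\log N)\le N^6$ moves. Padding with identity moves proves the claim.

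***Step 3: An approximate fixed point.***
Let $B_1,\dots,B_L$ be the moves. On vectors $(f^{(t)})_{t\in\mathbb Z/L\mathbb Z}$, define $(Af)^{(t)}=B_tf^{(t-1)}$ for $t=1,\dots,L$. Listing the times in the order $0,L-1,1,L-2,\dots$ makes $A$ a local matrix with $|V|=7NL\ell$.

Given $f_1,\dots,f_\ell$, let $f^{(0)}$ be the corresponding vector of registers, and set $f^{(t)}=\theta^tB_t\cdots B_1f^{(0)}$ for $t<L$. By (4), $(I-\theta A)f$ vanishes except at time 0, where bank $i$ holds
$$\theta^L\big(\phi f_i-\operatorname{top}(f_{i-1})\big)\pmod{z^N}.\tag{6}$$
If $\phi_0=0$, we take $f_\ell=z^{N-1}$ and all other $f_i=0$, and (6) vanishes.

Otherwise, let $G$ be the coefficient of $z^{N-1}$ in $1/\phi$. Then
$$G=\frac1{\phi_0}\sum_{j_1+\dots+j_r=N-1}\ \prod_{s=1}^r\Big(-\frac{\phi_{j_s}}{\phi_0}\Big),$$
where the sum is over the at most $2^N$ compositions of $N-1$. By (3), replacing $j\ge2$ parts equal to 1 by one part equal to $j$ multiplies the modulus of a term by at most
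$$2^jH^3|\phi_0|^{j-1}\le4H^3|\phi_0|\le2^{-N-1}.$$
So the term with all parts equal to 1 dominates, and
$$|G|\ge\tfrac12|\phi_1|^{N-1}|\phi_0|^{-N}\ge H^{(d-1)N}\ge2^{(d-1)NL/5}.$$

Take $f_i=G^{i-1}/\phi\pmod{z^N}$, so that $\operatorname{top}(f_i)=G^i$. Then (6) equals $\theta^L$ for $i=1$ and vanishes for $i>1$, while $\|f\|_\infty\ge|G|^\ell$. The ratio of the two norms is at most
$$|\theta|^L\,2^{-(d-1)|V|/35}\le e^{-d|V|/100}.$$

***Step 4: The size of $L$.***
There are at most $(2h+1)^{d+1}\le2^{2d^{13}}$ possible polynomials $g_0$. Each has a leading coefficient of modulus at least one, so it is smaller than $2^{-3d^{14}}$ in modulus only within $2^{-3d^{13}}$ of a root. The set of $\xi$ for which $H>2^{3d^{14}}$ thus has measure at most $2d\,2^{-d^{13}}$. The Borel–Cantelli lemma gives the last assertion. ∎

### A.2 An amplifying block

From now on, $\lambda\in\Omega_k$ is transcendental and $\xi=\lambda/(\lambda+k)$.

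A *group* is a set of coincident sites. Our functions will be constant on groups, so ties within a group may be broken arbitrarily. A *block* consists of groups $G_1,\dots,G_J$ of $a$ sites, $J\ge2$, and a group $G_{J+1}$ of $a+b$ sites, placed in this order on a line. The gaps belong to $[1,3/2)$, consecutive gaps differ, and $G_J$ is nearer to $G_{J-1}$ than to $G_{J+1}$.

The block is preceded, at distance $3/2$, by a group $G_0$ of at least $b$ sites. It may be followed at distance $3/2$ by another block. No other site is within $3/2$ of it.

**Lemma 1.** *There are a block and a real number $\tau$ with $|\tau|>1$ such that $F=\lambda WF$ has a solution on the block with $F=1$ on $G_0$ and $F=\tau$ on $G_{J+1}$.*

*Proof.* Recall that $k=2a+b-1$. For $1\le j\le J$, a site of $G_j$ has $a-1$ neighbors in its own group, $a$ in the nearer adjacent group and $b$ in the farther one. A site of $G_{J+1}$ has $a+b-1$ neighbors in its own group and $a$ in $G_J$.

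With $\zeta=k/\lambda-a+1$, the equations for the group values are $(\zeta-b)F_{J+1}=aF_J$ and
$$\binom{F_{j-1}}{F_j}=T_\mp\binom{F_j}{F_{j+1}},\qquad T_-=\begin{pmatrix}\zeta/a&-b/a\\1&0\end{pmatrix},\quad T_+=\begin{pmatrix}\zeta/b&-a/b\\1&0\end{pmatrix}.$$
Here $T_-$ applies when $G_{j-1}$ is the nearer group. The sign is $+$ for $j=1$ and $-$ for $j=J$, and the gaps can be chosen to give any signs in between.

Start from $F_{J+1}=1$. Then $F_0$ is a rational polynomial of degree $J+1$ in $\zeta$, so it is nonzero. It suffices to obtain $|F_0|<1$ and set $\tau=1/F_0$. Since $\lambda\in\Omega_k$, we have $0<|\zeta|<a+b$.

If $|\zeta|\le a-b$, then $a>b$ and $\zeta^2<4ab$. The eigenvalues of $T_-$ have modulus $\sqrt{b/a}<1$. Taking all intermediate signs equal to $-$ gives $F_0\to0$ as $J\to\infty$.

If $|\zeta|>a-b$, then $T_-T_+$ has determinant 1 and trace $(\zeta^2-a^2-b^2)/(ab)=2\cos\vartheta\in(-2,2)$. The trace is transcendental, so $\vartheta/\pi$ is irrational. With $q$ intermediate pairs $(-,+)$, we get $F_0=C_1\cos(q\vartheta+C_2)$, which takes arbitrarily small values. ∎

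### A.3 Realization by nearest neighbors

We carry a signal $s$ by two close sites with values $s$ and $-s$. Such vectors are a familiar source of eigenvalues in geometric graphs (Nyberg et al., 2015). They allow signals to cross, because a site that has both members of the pair as neighbors receives nothing from them.

**Definition 3.** A *layout* is a set of points called *nodes*. Each node $x$ has a unit vector $\nu_x$, a closed disk centered at $x$, and at most two *sources*, which are nodes on the boundary circle. We require:

- **(L1)** Each source $x'$ satisfies $\nu_{x'}\perp x-x'$ and $\nu_x\cdot\nu_{x'}\ne0$. If there are two sources, they give the same value of $\nu_x\cdot(x-x')$.
- **(L2)** The circle contains no other node. Its interior contains at most one node besides $x$, and none if there are two sources.
- **(L3)** The circle has an *exposed point*, which belongs to no other disk.

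**Lemma 2.** *Given a finite layout, one can place $k+3$ sites per node so that any node values $(s_x)$ define a function $F$ on the sites with the following property. At two sites $x^\pm$ per node, $F(x^\pm)=\pm s_x$ and*
$$(F-\lambda WF)(x^\pm)=\pm\Big(1+\frac\lambda k\Big)\Big(s_x-\xi\sum_{x'\text{ source of }x}\operatorname{sgn}(\nu_x\cdot\nu_{x'})\,s_{x'}\Big).\tag{7}$$
*At all other sites, $F=WF=0$.*

*Proof.* Take $0<\eta\ll\delta\ll1$ and put $x^\pm=x\pm\eta\nu_x$. On the ray from $x$ through its exposed point, place $j$ sites at distance $\delta$ inside the circle and $k+1-j$ at distance $\delta$ outside, where
$$j=k-1-2\,\#\{\text{other interior nodes}\}-\#\{\text{sources}\}.$$
This number is nonnegative by (L2), since $k\ge4$. These $k+1$ filler sites have only each other as neighbors, and we set $F=0$ on them. By (L3), they lie in no other disk.

The neighbors of $x^\sigma$, $\sigma=\pm1$, include $x^{-\sigma}$, both sites of any other interior node, and the $j$ inner filler sites. The number of remaining neighbors is the number of sources. If $r$ is the radius and $x'$ is a source, (L1) gives
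$$\|x^\sigma-(x')^{\sigma'}\|^2=r^2+2\sigma\eta\,\nu_x\cdot(x-x')+2\eta^2-2\eta^2\sigma\sigma'\,\nu_x\cdot\nu_{x'}.$$
Only the last term depends on $(x',\sigma')$. The remaining neighbors are therefore those with $\sigma\sigma'\nu_x\cdot\nu_{x'}>0$, one for each source. Summing $F$ over the neighbors gives (7). ∎

**Proposition 3.** *There are a real $\theta$ with $|\theta|\ge1$ and a constant $C$, depending only on $k$ and $\lambda$, with the following property. For every local matrix $A$ on $V$, there is an event $E$, determined by the sites in a rectangle with sides at most $C|V|$, such that:*

- *$E$ has probability at least $e^{-C|V|}$ for a Poisson process of unit intensity;*
- *if a finite set of sites realizes a translate of $E$, then for all $f\in\mathbb R^V$,*
$$\|f\|_\infty\le C\,\|(I-\lambda W)^{-1}\|_\infty\,\|(I-\theta A)f\|_\infty.$$

*Proof.* We build one periodic configuration containing all possible connections, and then delete those that $A$ does not use.

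***Step 1: A periodic drawing.***
Give each $i\in\mathbb Z^2$ a directed segment, with a binary tree of merging lines at its start and a binary tree of branching lines at its end. Whenever $0<\|i-j\|_\infty\le2$, join four outgoing leaves of $j$ to four incoming leaves of $i$ by *wires*, using each leaf once. Each wire determines a *route* from the segment of $j$ to that of $i$.

Draw this graph periodically with polygonal lines, so that segments meet only at corners of the following types. Each type is described up to an isometry, with the corner at the origin.

- *Junction:* one or two segments leave along the horizontal axis, and one or two arrive along the rays through $(\pm1,3)$.
- *Bend:* one segment leaves along the positive horizontal axis, and one arrives from the open left half-plane.
- *Crossing:* two lines follow the two axes in the increasing direction.
- *Amplifier:* a marked point on a straight line. Each wire has exactly one, and the rest of the drawing has none.

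Bends allow every turn of less than $90^\circ$, so local changes bring any periodic drawing in general position to this form. We can also insert in a wire a small detour, made of bends and one junction leading from $(1,3)$ to the positive axis. This adds one turn of more than $90^\circ$. We arrange that the number of such turns is odd on one of the four routes from $j$ to $i$, and even on the other three. Finally, we enlarge the drawing by a large constant factor.

***Step 2: Nodes on straight lines.***
On a segment, the source of a node is its predecessor, its radius is the gap to that predecessor, and $\nu$ is the left normal. Suppose that consecutive radii satisfy
$$r_{j+1}\ge\tfrac34r_j,\qquad r_{j+1}\ne r_j.\tag{8}$$
Then (L1)–(L3) hold among the nodes of this line. Indeed, $r_{j+1}+r_{j+2}>r_j$ gives (L2). Both *side points* $x_j\pm r_j\nu$ are exposed: they avoid the disk of $x_{j-1}$ because $2r_j^2>r_{j-1}^2$, and every other disk because its center is at least its radius away from $x_j$.

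Step 3 prescribes a few nodes at each corner. Suppose that a length $\Lambda r$ remains to be filled after a prescribed gap $r$. The enlargement makes $\Lambda$ as large as we wish. For any integer $p>\Lambda$, we use the gaps $r_j=r\rho^j$, $1\le j\le p$, where $\rho\in(3/4,1)$ solves $\rho+\dots+\rho^p=\Lambda$.

As $\rho$ decreases with $p$, the last gap $r_p$ tends to zero exponentially in $p$. Since $\rho/(1-\rho)>\Lambda$, a node at distance $t$ from the end has radius at most $r_p+t/\Lambda$. Thus, in any fixed neighborhood of a corner, the disks of the incoming stretches are arbitrarily small once $\Lambda$, and then $p$, are large.

All radii will be at most 6. Different lines can therefore interact only in a fixed neighborhood of a common corner.

***Step 3: Nodes at the corners.***

*Junctions and bends.* Put a node at the origin, with radius $\sqrt{10}$ and vertical $\nu$. Its sources are the points of its circle on the incoming segments. The first node on each outgoing segment is at distance 4. Then (L1) holds, and (8) holds along each segment.

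The disks of the right outgoing segment lie within distance 4 of $[4,\infty)\times\{0\}$. This region lies in the right half-plane and meets the vertical axis only at the origin. It stays away from the incoming nodes, since the points $t(1,3)$, $t\ge1$, are at distance at least $\sqrt{18}$ from that half-line. The left outgoing segment is symmetric. Hence (L2) holds, the side points remain exposed, and $(0,-\sqrt{10})$ is exposed for the origin.

*Crossings.* Put nodes at coordinates $-4,-1,4,10$ on each axis, so that the last three have radii $3,5,6$. By symmetry, it suffices to check the horizontal line.

The disks of $(-1,0)$ and $(4,0)$ each have exactly one other interior node, namely $(0,-1)$. Later disks lie at abscissas at least 4. The incoming half-line $(-\infty,-4]\times\{0\}$ stays away from all the disks of the vertical line. This gives (L2), and (L3) for the incoming nodes. The point $(-17/5,-9/5)$ is exposed for $(-1,0)$. The lower side point is exposed for $(4,0)$ and for all later nodes.

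*Amplifiers.* Fix a large integer $\omega$, and use temporary coordinates. The incoming stretch ends at $(-1,0)$, with last gap at most $1/4$. It is followed by an entry node at the origin. On each of the two lines at height $\pm1$, put a group of $k$ sites at abscissa 1, followed by $\omega$ copies of the block of Lemma 1.

If the last groups have abscissa $e$, put an exit node at $(e+2,0)$, with radius $\sqrt5$. The two last groups lie on its circle. The entry and exit nodes have $\nu=(0,1)$. Now shrink this arrangement to total length one, and put the next node at distance one after the exit.

We check the arrangement in the temporary coordinates. Give the two groups of $k$ sites disks of radius $\sqrt2$, and the other groups disks of radius $3/2$. These disks lie between abscissas $1-\sqrt2$ and $e+3/2$, while those of the incoming stretch lie at abscissas at most $-3/4$. So $(-3/5,4/5)$ is exposed for the entry, $(e+2,\sqrt5)$ is exposed for the exit, and the other nodes keep their side points. In particular, no filler site lies in the disk of a group.

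Place sites as in Lemma 2, except that the exit has $k-1-(a+b)=a-2\ge0$ inner filler sites. The upper exit site then has the whole upper last group as neighbors. Each site of the upper group of size $k$ has one neighbor outside its group, the upper entry site. The lower line is symmetric.

If the entry has value $s$, give the two groups of size $k$ the values $\pm s/(k/\lambda-k+1)$, and continue by Lemma 1. Then $F=\lambda WF$ on all the groups. At the exit, (7) holds with the sum replaced by
$$c_1\tau^\omega s,\qquad c_1=\frac{a+b}{k/\lambda-k+1}\ne0.$$

***Step 4: Equal gains.***
Choose periodically a node on the segment of each $i$, and call it the *hub* of $i$. Propagating values so that (7) vanishes multiplies them by $\pm\xi$ at each node. Along a route, the sign changes exactly at the turns of more than $90^\circ$. A route with $p$ nodes after its initial hub therefore has gain $\pm c_1\tau^\omega\xi^p$.

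The stretch entering an amplifier belongs to a single route. The amplifier was shrunk by a factor of order $\omega$, so by Step 2 this stretch can have any number of nodes above a constant times $\log\omega$. The other stretches have fixed numbers of nodes.

We can thus give every route the same number $p=O(\log\omega)$ of nodes, and then add one node to one of the three positive routes from $j$ to $i$. The four gains become
$$\theta,\quad\theta,\quad-\theta,\quad\xi\theta,\qquad\text{where }\theta=c_1\tau^\omega\xi^p.$$
Since $|\tau|>1$, we can fix $\omega$ so large that $|\theta|\ge1$. The periodic configuration now depends only on $k$ and $\lambda$.

***Step 5: End of the proof.***
Keep the segments and trees of the points of $V$. From $j$ to $i$, keep a set of wires whose gains sum to $\theta A_{ij}$. Delete everything else. Conditions (L1)–(L3) survive deletions, and we place the sites as above according to the remaining nodes and sources. This gives $O(|V|)$ sites.

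Given $f\in\mathbb R^V$, assign the value $f_i$ to hub $i$ and propagate along the routes. Nodes other than hubs that have lost all their sources receive zero. The resulting function satisfies $\|F\|_\infty\ge\|f\|_\infty$. Moreover, $F-\lambda WF$ vanishes except at the hubs, where it equals $\pm(1+\lambda/k)(f-\theta Af)_i$.

By periodicity, only finitely many local arrangements occur. Hence $\delta$ and $\eta$ can be chosen independently of $A$ and $V$. For the same reason, there is a fixed $\eta'>0$ such that moving each site by at most $\eta'$ changes no neighbor list, apart from choices within a group. We take $\eta'$ small enough for the $\eta'$-disks around distinct positions to be disjoint.

Enclose the configuration in a rectangle with a margin of 10. Its sides are at most a constant times those of $V$. Let $E$ be the event that each $\eta'$-disk contains the prescribed number of sites, which is at most $k+1$, and that the rectangle contains no other site. Its Poisson probability is at least $e^{-C|V|}$.

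On $E$, the sites in the rectangle have no neighbors outside it. So $I-\lambda W$ is block triangular, and the inverse of its block on these sites is a submatrix of $(I-\lambda W)^{-1}$. Applying this inverse to $F-\lambda WF$ gives the stated inequality. ∎

### A.4 End of the proof of Theorem 1

Take $\theta$ and $C$ from Proposition 3. Fix a large $d$, and apply Proposition 2 with the largest $\ell$ for which $C|V|\le\frac14\log n$. For large $n$, we then have $|V|\ge(\log n)/(8C)$.

The square $[0,\sqrt n]^2$ contains at least $n/(\log n)^2$ disjoint translates of the rectangle in Proposition 3. For a Poisson process of unit intensity, the probability that none realizes $E$ is at most $\exp(-n^{3/4}/(\log n)^2)$. Conditioning on having exactly $n$ sites gives Definition 1 and multiplies this bound by at most $3\sqrt n$. Hence, with probability at least $1-e^{-\sqrt n}$,
$$\|(I-\lambda W)^{-1}\|_\infty\ge C^{-1}e^{d|V|/100}\ge C^{-1}n^{d/(800C)}.$$
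As $C$ does not depend on $d$, the first assertion follows.

For almost every $\lambda$, Proposition 2 gives $7d^2L_d(\xi)\le105d^{16}$ for large $d$. With $d=\lfloor(\log n)^{1/17}\rfloor$ this is $o(\log n)$, so the same argument applies and proves the second assertion. ∎

## B Proofs of the results of Section 3

Let $M=I-\mathbf 1_n\mathbf 1_n^\top/n$ and $\Delta=\widehat R_m-R^*$. Constants do not depend on $n$ or $m$.

**Lemma 3.** *Under $(\mathcal H)$, for every real eigenvalue $\lambda$ of $R^*$,*
$$\|Yv\|\,\|u^\top\Delta\|\le C(\sqrt n+\|\varepsilon\|).$$

*Proof.* We have $\|U\|\le C\sqrt n+\|\varepsilon\|$. Comparison with $(\mu,\beta,R)=(0,0,R^*)$ shows that the fitted residual has norm at most $\|U\|$. Since $\|\mathbf S^m\widehat\beta\|\le\alpha e^{K_X}\sqrt n$, applying $M$ to the residual gives
$$\|MWY\Delta\|\le C(\sqrt n+\|\varepsilon\|).\tag{9}$$
For the version of Remark 2 with penalty $\varrho\|\beta\|^2$, the ridge residual operator is symmetric, vanishes on $\mathbf 1_n$, and has its other eigenvalues in $[\varrho/(\varrho+e^{2K_X}),1]$. Comparison with $R^*$ gives $\|M(U-WY\Delta)\|\le C\|U\|$, and (9) follows again.

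We now filter out the other eigenvalues. Let $\Pi=I-vu^\top$ and $\chi(t)=\det(I-tR^*)/(1-\lambda t)$. By Cramer's rule on the range of $\Pi$, there are finitely many matrices $C_j$ such that $(I-tR^*)\sum_jt^jC_j=\chi(t)\Pi$. As $U=Y-WYR^*$, it follows that
$$\chi(W)Y\Pi=\sum_jW^jUC_j.$$

Set $\Phi(t)=(1-t)\chi(t)$, and write $t\Phi(t)=c_0+(1-\lambda t)\psi(t)$ with $\psi$ a polynomial. Here $c_0\ne0$, because $\lambda$ is simple and differs from 0 and 1. Using $(I-\lambda W)Yv=Uv$ and $\|W\|_{\rm op}\le\sqrt6$, we obtain
$$\|\Phi(W)WY-c_0Yvu^\top\|\le C\|U\|.$$
Multiply on the right by $\Delta$, whose norm is at most $2Q$. Since $\Phi(W)=\Phi(W)M$, the result follows from (9). ∎

**Lemma 4.** *Under $(\mathcal H)$, let $B=(I-\lambda W)^{-1}$ and $\sigma^2=v^\top\Sigma v$. For every $t>0$,*
$$\mathbb P(\|Yv\|\le t\sigma\|B\|)\le2t.$$

*Proof.* Given the sites and curves, $Yv$ is Gaussian with covariance $\sigma^2BB^\top$. Whatever its mean, for $s>0$ the conditional expectation of $e^{-s\|Yv\|^2}$ is at most
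$$\det(I+2s\sigma^2BB^\top)^{-1/2}\le(2s\sigma^2\|B\|^2)^{-1/2}.$$
Markov's inequality with $s=1/(2t^2\sigma^2\|B\|^2)$ gives the bound $e^{1/2}t$. ∎

*Proof of Theorem 2.* By Theorem 1, with probability at least $1-e^{-\sqrt n}$,
$$\|B\|\ge n^{-1/2}\|B\|_\infty\ge n^{4\gamma+2}.$$
For almost every $\lambda$, this includes the choice $\gamma=(\log n)^{1/20}$. Lemma 4 with $t=n^{-2\gamma}$ then gives $\|Yv\|\ge\sigma n^{2\gamma+2}$, outside a further event of probability at most $2n^{-2\gamma}$. Also, $\mathbb P(\|\varepsilon\|>n)\le e^{-n}$ for large $n$.

Outside these three events, Lemma 3 gives $\sup_m\|u^\top\Delta\|\le Cn^{-2\gamma-1}\le n^{-\gamma}$. Their total probability is at most $n^{-\gamma}$ for large $n$. ∎

*Proof of Corollary 1.* Let $\Psi$ have rows $(\varepsilon_i,\,S(X_i)-\mathbb ES(X_1))$, where $S$ is the untruncated signature. These rows are i.i.d. centered elements of $\ell^2$ with a finite fourth moment. For every $m$ and $\|\beta\|\le\alpha$, we can write $M(U-\mathbf S^m\beta)=M\Psi\Theta$ with $\|\Theta\|\le C$.

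The matrix $\Psi^\top M\Psi/n$ is within $O_{\mathbb P}(n^{-1/2})$ of the covariance of a row, in Frobenius norm. Hence the minimum $\widehat L_0(m)$ of the criterion with $R$ fixed at $R^*$ satisfies
$$\sup_m|\widehat L_0(m)-\operatorname{Tr}\Sigma-\Gamma_m|=O_{\mathbb P}(n^{-1/2}).$$
Expanding the square in $\widehat L(m)$ gives
$$0\le\widehat L_0(m)-\widehat L(m)\le Cn^{-1}\|\Psi^\top MWY\Delta\|.$$

For the eigenvalues $\lambda_q$, with eigenvectors $u_q,v_q$, let $G_q=MW(I-\lambda_qW)^{-1}$. Then $G_q\mathbf 1_n=0$ and $MWY\Delta=\sum_qG_qUv_qu_q^\top\Delta$, so
$$\|\Psi^\top MWY\Delta\|\le C\sum_q\|\Psi^\top G_q\Psi\|\,\|u_q^\top\Delta\|.$$
Separating the diagonal and off-diagonal terms and using independence, we get
$$\mathbb E\big(\|\Psi^\top G_q\Psi\|^2\mid W\big)\le C\big(|\operatorname{Tr}G_q|^2+\|G_q\|^2\big).$$
The factor $M$ changes the trace only by $1/(1-\lambda_q)$, so (1) gives $\operatorname{Tr}G_q=O_{\mathbb P}(n^4)$. By Theorem 1 and Lemma 4, both $n^4$ and $\|G_q\|$ are $O_{\mathbb P}(\|Yv_q\|)$. Lemma 3 now yields $\sup_m\|\Psi^\top MWY\Delta\|=O_{\mathbb P}(\sqrt n)$, which proves the first assertion.

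For $m>m^*$, we have $\Gamma_m=\Gamma_{m^*}=0$, and the penalty exceeds that of $m^*$ by at least $cn^{-\kappa}\gg n^{-1/2}$. For the finitely many $m<m^*$, we have $\Gamma_m>0$, while the penalty of $m^*$ tends to zero. Thus $\mathbb P(\widehat m=m^*)\to1$. ∎

*Proof of Proposition 1.* Condition on the sites and curves, and let $G=W(I-\lambda W)^{-1}$. Replacing $R^*$ by $R_t$ multiplies the Jacobian of (2) by $|\det(I-tG)|$, and changes the residual from $\varepsilon$ to $\varepsilon-tGUvu^\top$. The Kullback–Leibler divergence from $\mathbb P_{R^*}$ to $\mathbb P_{R_t}$ is therefore
$$-\log|\det(I-tG)|-t\operatorname{Tr}G+\frac{t^2}2\,u^\top\Sigma^{-1}u\;\mathbb E\|GUv\|^2.$$
Since $\|G\|_\infty\le1/(1-|\lambda|)$, the eigenvalues of $G$ and the second moments of the entries of $GUv$ are bounded. The divergence is thus at most $Cnt^2$ for small $t$.

With $t=c/\sqrt n$ and $c$ small, Pinsker's inequality bounds the total variation distance by $1/2$. The two values of $u^\top R_t$ are $c\|u\|/\sqrt n$ apart, so Le Cam's two-point inequality gives the result with $c'=c\|u\|/2$. ∎
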